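# A Short Proof of Asymptotic Normality for a Penalized Boundary Estimator under Symmetric Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=\tau+Z+\varepsilon$, where $Z\ge 0$ has a density in a parametric family and $\varepsilon$ is an independent symmetric error with unknown law. Florens, Simar and Van Keilegom (2020) estimate this model by penalized minimum distance. Their main theorem states that, for a fixed penalty, the estimators are asymptotically normal around their penalized population values. We give a short proof, in which an identity for the ratio of two sample means and the ordinary central limit theorem replace weak convergence of processes. We keep their regularity conditions. A condition on the weight function in the distance, which their statement omits, must be added: we show that consistency can fail without one. The short proof covers the weights on whose support the characteristic function of $Y$ stays away from zero, as the original argument tacitly requires. When this function decays at least polynomially, as in their Laguerre model, a supplementary estimate extends the result to every locally integrable weight for which the covariance operator in the theorem has finite trace.

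**Key Words:** Boundary estimation; empirical characteristic function; influence function; minimum distance; ratio estimator.

## 1 Introduction

This paper gives an elementary derivation of the limit law of an estimator of the boundary $\tau$ in the model $Y=\tau+Z+\varepsilon$, where $Z\ge0$ and the error $\varepsilon$ is known only to be symmetric and independent of $Z$. Earlier work on this problem differs in what it assumes about the error. Goldenshluger and Tsybakov (2004) and Delaigle and Gijbels (2006) take its law as given, and Kneip et al. (2015) take it to be normal with unknown variance. Delaigle and Hall (2016) exploit symmetry through the phase of the characteristic function in order to estimate a density; see also Nghiem and Potgieter (2018). Florens, Simar and Van Keilegom (2020), hereafter FSV, fit a parametric model to the derivative of the phase and deduce an estimator of $\tau$. Their main result is the asymptotic normality of the fitted parameter (their Theorem 3.2), and hence of the estimated boundary and error variance (their Theorem 3.3).

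The only proof we know is the original one. It applies the Hilbert space central limit theorem to the empirical characteristic function, takes logarithms by the functional delta method, and appeals to a theorem on derivatives of Gaussian processes. It then uses a general consistency theorem and expands the first order condition. To reach the boundary estimator, it repeats the process argument jointly with two sample moments and transforms a block covariance operator.

Our starting point is that the derivative of the empirical phase is the real part of a ratio of two sample means. FSV use this formula for computation. We use it in the proof: the error of a ratio is exactly a centered sample mean multiplied by a factor close to one. To first order, the estimator depends on only finitely many linear functionals of this error, so one application of the multivariate central limit theorem gives all the limit laws. No logarithm, limit process or joint covariance operator is needed, and the variance of the boundary estimator becomes a one-line formula.

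The ingredients are classical. The treatment of the ratio comes from survey sampling (Cochran, 1977, Chapter 6). Expanding a minimum distance estimator as a deterministic function of its input goes back at least to Beran (1977); see also Heesterman and Gill (1992). In that step we subtract the same two first order conditions as FSV.

One correction to the statement is unavoidable. FSV impose no condition linking the error to the weight function $w$ that defines their distance, and without one the theorem is false (Proposition 4.1). Their delta method step requires the characteristic function of $Y$ to be bounded away from zero where $w>0$. For these weights our complete proof consists of identity (3.1) and Appendix A. Appendix B is needed only for weights beyond the reach of the original argument.

Section 2 recalls the model and the estimators, and Section 3 states the results. The condition on the weight is discussed in Section 4, and Section 5 concludes. The regularity conditions and the proofs of the theorems are in the appendices.

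## 2 The model and its estimation

We observe an i.i.d. sample $Y_1,\dots,Y_n$ from
$$Y=\tau+Z+\varepsilon .$$
Here $Z$ and $\varepsilon$ are independent, $\varepsilon$ has a symmetric density, and $Z$ has density $g(\cdot|\lambda_0)$ on $\mathbb R^+$, with $\lambda_0$ in a compact set $\Lambda\subset\mathbb R^m$. As in FSV, all characteristic functions are analytic. Thus all moments exist and real zeros are isolated; we ignore these zeros in integrals over $t$. Let $f$, $\psi$, $\mu$ and $\sigma_Y^2$ be the density, characteristic function, mean and variance of $Y$. We write $P_n$ for the sample average, and $\hat\psi(t)=P_ne^{itY}$.

Let $\psi_\lambda$ be the characteristic function of $g(\cdot|\lambda)$, and put
$$T_\lambda(t)=\Im\frac{\psi_\lambda'(t)}{\psi_\lambda(t)}-\Im\psi_\lambda'(0),\qquad 
r(t)=\frac{E(Ye^{itY})}{\psi(t)},\qquad \hat r(t)=\frac{P_n(Ye^{itY})}{\hat\psi(t)} .$$
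The characteristic function of $\varepsilon$ is real, so $\Re r=\Im(\psi'/\psi)=\tau+\Im(\psi_{\lambda_0}'/\psi_{\lambda_0})$. Hence $T_{\lambda_0}$ and its estimator in FSV are
$$T_{\lambda_0}(t)=\Re\{r(t)-r(0)\},\qquad \hat T(t)=\Re\{\hat r(t)-\hat r(0)\}. \tag{2.1}$$

A *weight* is a fixed, locally integrable function $w\ge0$. Let $\mathcal E$ be the real space $L^2(w(t)dt)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We use the same norm for complex functions, and $|\cdot|$ for the Euclidean norm. For $\alpha>0$, define
$$\hat\lambda_\alpha\in\operatorname*{argmin}_{\lambda\in\Lambda}\big\{\|\hat T-T_\lambda\|^2+\alpha|\lambda|^2\big\},\qquad 
\lambda_\alpha=\operatorname*{argmin}_{\lambda\in\Lambda}\big\{\|T_{\lambda_0}-T_\lambda\|^2+\alpha|\lambda|^2\big\}. \tag{2.2}$$
Any measurable choice of $\hat\lambda_\alpha$ is allowed. Under our conditions $\hat T\in\mathcal E$ with probability tending to one, and outside this event the choice is arbitrary.

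Let $a(\lambda)$ and $b(\lambda)$ be the mean and variance of $g(\cdot|\lambda)$, and let $\overline Y$ and $\hat\sigma_Y^2$ be the sample mean and variance. The boundary and the error variance are estimated by
$$\hat\tau_\alpha=\overline Y-a(\hat\lambda_\alpha),\qquad \hat\sigma_\alpha^2=\hat\sigma_Y^2-b(\hat\lambda_\alpha).$$
Their population versions are $\tau_\alpha=\mu-a(\lambda_\alpha)$ and $\sigma^2_\alpha=\sigma_Y^2-b(\lambda_\alpha)$.

## 3 Asymptotic properties

### 3.1 An exact identity

Define
$$\xi(y,t)=\frac{\{y-r(t)\}e^{ity}}{\psi(t)},\qquad \phi(y,t)=\Re\{\xi(y,t)-\xi(y,0)\}.$$
Both have mean zero at $y=Y$, by the definition of $r$. Putting $\hat r-r$ over the denominator $\hat\psi$ gives
$$\hat r(t)-r(t)=\frac{\psi(t)}{\hat\psi(t)}\,P_n\xi(Y,t). \tag{3.1}$$
Since $\hat\psi(0)=\psi(0)=1$, it follows from (2.1) that
$$\hat T-T_{\lambda_0}=P_n\phi(Y,\cdot)+n^{-1/2}\,\Re R_n, \tag{3.2}$$
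where
$$R_n=(\psi/\hat\psi-1)\,G_n,\qquad G_n=n^{1/2}P_n\xi(Y,\cdot).$$

Let $\gamma(s,t)=E\{\phi(Y,s)\phi(Y,t)\}$ and $(\Gamma v)(t)=\int\gamma(s,t)v(s)w(s)\,ds$.

**Remark 3.1** This is the operator $\Gamma$ of FSV. Indeed, $\Re\xi(y,t)=\frac{\partial}{\partial t}\Im\{e^{ity}/\psi(t)\}$, and $\Im z\,\Im z'=\frac12\Re(z\overline{z'}-zz')$. Differentiation under the expectation therefore gives
$$E\{\Re\xi(Y,s)\,\Re\xi(Y,t)\}=\frac12\frac{\partial^2}{\partial s\,\partial t}\Re\Big\{\frac{\psi(t-s)}{\psi(t)\overline{\psi(s)}}-\frac{\psi(t+s)}{\psi(t)\psi(s)}\Big\}.$$
This is their $\sigma(s,t)$, and so $\gamma(s,t)=\sigma(s,t)-\sigma(s,0)-\sigma(0,t)+\sigma(0,0)$, as in their Theorem 3.1.

### 3.2 Main results

Conditions (C1)–(C5) are those of FSV, and are listed in Appendix A. Our condition on the weight is

**(W)** For some $\delta>0$, $\ \int\gamma(t,t)\{1+|t|^\delta|\psi(t)|\}\,w(t)\,dt<\infty$.

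It holds in particular under

**(W0)** $|\psi|$ is bounded away from zero on $\{w>0\}$.

If $\psi$ decays at least polynomially, (W) says only that $\Gamma$ has finite trace.

Write $T'_\lambda:\mathbb R^m\to\mathcal E$ for the derivative of $\lambda\mapsto T_\lambda$, and $T_\lambda'^*$ for its adjoint. Put $S=T_{\lambda_\alpha}-T_{\lambda_0}$, and let $H$ be the Jacobian matrix of $\lambda\mapsto T_\lambda'^*S$ at $\lambda_\alpha$. It is symmetric, being the Hessian of $\lambda\mapsto\langle T_\lambda,S\rangle$. Define
$$\Delta=\alpha I+T_{\lambda_\alpha}'^*T'_{\lambda_\alpha}+H,\qquad L(y)=\Delta^{-1}T_{\lambda_\alpha}'^*\phi(y,\cdot).$$

**Theorem 3.1** *Let (C1)–(C4) and (W) hold, and fix $\alpha>0$. Then*
$$\hat\lambda_\alpha-\lambda_\alpha=P_nL(Y)+o_P(n^{-1/2}). \tag{3.3}$$
*In particular $\hat\lambda_\alpha\to_P\lambda_\alpha$, and*
$$n^{1/2}(\hat\lambda_\alpha-\lambda_\alpha)\xrightarrow{d}N(0,\Omega),\qquad \Omega=\Delta^{-1}T_{\lambda_\alpha}'^*\Gamma T'_{\lambda_\alpha}\Delta^{-1}.$$

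**Theorem 3.2** *Let (C1)–(C5) and (W) hold, and fix $\alpha>0$. Then $n^{1/2}(\hat\lambda_\alpha-\lambda_\alpha,\ \hat\tau_\alpha-\tau_\alpha,\ \hat\sigma^2_\alpha-\sigma^2_\alpha)$ converges in distribution to a centered normal vector. Its last two components have variances*
$$v_\tau=\operatorname{Var}\{Y-\nabla a(\lambda_\alpha)^tL(Y)\},\qquad 
v_{\sigma^2}=\operatorname{Var}\{(Y-\mu)^2-\nabla b(\lambda_\alpha)^tL(Y)\}.$$

These theorems contain the conclusions of Theorems 3.2 and 3.3 of FSV. They express the same two variances through block matrices, in which the Jacobian of $(x_1,x_2)\mapsto(x_1,x_2-x_1^2)$ is printed transposed.

For a vanishing penalty, FSV obtain consistency along a subsequence when $(n\alpha)^{-1}$ is bounded. Their comparison of criterion values gives the following as well.

**Theorem 3.3** *Let (C1) and (W) hold, and let $\alpha\to0$ at any rate. Then $\hat\lambda_\alpha\to_P\lambda_0$. If (C5) also holds, then $\hat\tau_\alpha\to_P\tau$ and $\hat\sigma_\alpha^2\to_P\operatorname{Var}(\varepsilon)$.*

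**Remark 3.2** Under (W0) we show that $\|R_n\|\to_P0$. The weak convergence of $n^{1/2}(\hat T-T_{\lambda_0})$ in $\mathcal E$, which is Theorem 3.1 of FSV, then follows from (3.2) and the Hilbert space central limit theorem. Our proofs do not use it.

## 4 The role of the weight function

Conditions (C1)–(C5) do not involve the law of $\varepsilon$. They therefore allow $w$ to be positive around a zero of $\psi$, and this can destroy consistency.

**Proposition 4.1** *There is a model satisfying (C1)–(C5), with a bounded and compactly supported weight, in which $\hat\lambda_\alpha$ does not converge in probability to $\lambda_\alpha$ for any $\alpha>0$.*

**Proof.** Let $g(\cdot|\lambda)$ be the gamma density with shape $2+\lambda$ and scale one. Take $\Lambda=[-1,1]$, $\lambda_0=0$, $\tau=0$, and $\varepsilon$ uniform on $[-1,1]$. Then $T_\lambda=-(2+\lambda)\beta$, where $\beta(t)=t^2/(1+t^2)$. Let $w=1/\beta$ on $[3,4]$ and $w=0$ elsewhere. Conditions (C1)–(C5) hold, with $\lambda_\alpha=0$ and $\Delta=\alpha+\|\beta\|^2$. The criterion is quadratic, and $\hat\lambda_\alpha$ is the point of $[-1,1]$ nearest to $-J_n/\Delta$, where
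$$J_n=\int_3^4\{\hat T(t)-T_{\lambda_0}(t)\}\,dt .$$
With probability tending to one, $\hat\psi$ has no zero in $[3,4]$; see (B.4), which involves no weight. On this event $J_n+\overline Y-\mu$ is the increment over $[3,4]$ of a continuous argument of $\hat\psi/\psi_{\lambda_0}$. This ratio converges to $\sin t/t$, which is positive at $3$ and negative at $4$. Hence $e^{iJ_n}\to_P-1$, and $|\hat\lambda_\alpha|\ge\min(1,3/\Delta)$ with probability tending to one. □

Some condition is thus needed. The proof in FSV applies the delta method to $\Im\log$ at $\psi$ in the complex space $L^2(w(t)dt)$. The derivative is $u\mapsto\Im(u/\psi)$, and it is a bounded operator only if (W0) holds up to a null set.

Their *statement* asks for less. It presents $\Gamma$ as the covariance operator of a Gaussian element of $\mathcal E$, which requires
$$\operatorname{trace}\Gamma=\int\gamma(t,t)w(t)\,dt<\infty. \tag{4.1}$$
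Condition (W) is equivalent to (4.1) if $w$ has bounded support, or if $\psi(t)=O(|t|^{-\delta})$ for some $\delta>0$. Since $|\psi|\le|\psi_{\lambda_0}|$, the latter holds for every error law when $Z$ has a gamma density or a density of bounded variation. This includes the whole Laguerre family of FSV, and the half-normal and truncated normal laws. In these models we therefore cover every weight for which their Gaussian limit exists.

Finally, the term $|t|^\delta|\psi(t)|$ in (W) is used only to prove that $\|\hat T-T_{\lambda_0}\|\to_P0$. Our theorems remain valid with (W) replaced by this convergence and (4.1). Consequently they also hold for every weight for which the conclusion of Theorem 3.1 of FSV is true.

## 5 Conclusion and further research

For a fixed penalty and a weight satisfying (W), the estimators of FSV are sample means up to an error $o_P(n^{-1/2})$. Under (W0), this follows from the ratio identity, the law of large numbers and one second moment bound.

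We have not decided whether (4.1) alone suffices when $w$ has unbounded support and $\psi$ has no polynomial rate of decay. Like the theorems of FSV, ours concern a fixed weight. Their simulations use a weight whose support is chosen from the data and changes with $n$. Identity (3.1) does not involve the weight, and may help in studying that choice.

## A Appendix A: Proofs of the main results

The following are the conditions of FSV, with the parts that we do not need left out.

**(C1)** The map $\lambda\mapsto T_\lambda$ from $\Lambda$ to $\mathcal E$ is continuous and injective.

**(C2)** On the interior of $\Lambda$, this map is Fréchet differentiable and, for each $v\in\mathcal E$, the map $\lambda\mapsto T_\lambda'^*v$ is continuously differentiable.

**(C3)** The minimizer $\lambda_\alpha$ in (2.2) is unique and interior to $\Lambda$.

**(C4)** $\Delta$ is positive definite.

**(C5)** The functions $a$ and $b$ are continuously differentiable.

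The first lemma is deterministic.

**Lemma A.1** *Let (C1)–(C4) hold. For $v\in\mathcal E$, let $\lambda=\lambda_\alpha+h$ be any minimizer over $\Lambda$ of $\|T_{\lambda_0}+v-T_\lambda\|^2+\alpha|\lambda|^2$. Then, as $\|v\|\to0$,*
$$h=\Delta^{-1}T_{\lambda_\alpha}'^*v+o(|T_{\lambda_\alpha}'^*v|).$$

**Proof.** By compactness and continuity, every limit point of $\lambda$ as $\|v\|\to0$ minimizes the criterion with $v=0$. So $h\to0$ by (C3), and $\lambda$ is eventually interior. Subtracting the first order conditions at $\lambda$ and at $\lambda_\alpha$ gives
$$\alpha h+T_\lambda'^*(T_\lambda-T_{\lambda_\alpha})+(T_\lambda'^*-T_{\lambda_\alpha}'^*)S=T_\lambda'^*v .$$
By (C2) and the uniform boundedness principle, the operator $T_\lambda'^*-T_{\lambda_\alpha}'^*$ has norm $O(|h|)$. The left side is therefore $\Delta h+o(|h|)$, and the right side is $T_{\lambda_\alpha}'^*v+O(|h|\,\|v\|)$. Thus $\Delta h+o(|h|)=T_{\lambda_\alpha}'^*v$, and the claim follows because $\Delta$ is invertible. □

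**Lemma A.2** *Under (W), $\|\hat T-T_{\lambda_0}\|\to_P0$, and for each $v\in\mathcal E$,*
$$\langle\hat T-T_{\lambda_0},v\rangle=P_n\langle\phi(Y,\cdot),v\rangle+o_P(n^{-1/2}).$$

**Proof under (W0).** Let $K$ be a measurable set on which $|\psi|\ge c>0$. It is bounded, by the Riemann–Lebesgue lemma. The law of large numbers gives $\hat\psi\to\psi$ uniformly on $K$ almost surely, because $\hat\psi$ has Lipschitz constant $P_n|Y|\to E|Y|$. Moreover $E|G_n(t)|^2=E|\xi(Y,t)|^2$ is bounded on $K$, so $E\|G_n1_K\|^2=O(1)$. Hence
$$\|R_n1_K\|\le\sup_K|\psi/\hat\psi-1|\;\|G_n1_K\|\to_P0. \tag{A.1}$$
Under (W0) we take $K=\{w>0\}$. Then $\gamma(t,t)$ is bounded on $K$, so (W) holds and $E\|P_n\phi(Y,\cdot)\|^2=n^{-1}\int\gamma(t,t)w(t)dt\to0$. Both claims now follow from (3.2). □

The remaining weights are treated in Appendix B.

**Proof of Theorems 3.1 and 3.2.** The $m$ coordinates of $T_{\lambda_\alpha}'^*(\hat T-T_{\lambda_0})$ are inner products with fixed elements of $\mathcal E$. By Lemma A.2,
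$$\Delta^{-1}T_{\lambda_\alpha}'^*(\hat T-T_{\lambda_0})=P_nL(Y)+o_P(n^{-1/2}).$$
Since $E\|\phi(Y,\cdot)\|^2<\infty$, Fubini's theorem shows that $L(Y)$ has mean zero and covariance matrix $\Omega$. The last display is thus $O_P(n^{-1/2})$, and Lemma A.1 with $v=\hat T-T_{\lambda_0}$ gives (3.3).

Under (C5), expand $a$ and $b$ at $\lambda_\alpha$ and use $\hat\sigma_Y^2=P_n(Y-\mu)^2+O_P(n^{-1})$. This yields
$$\begin{aligned}
\hat\tau_\alpha-\tau_\alpha&=P_n\{Y-\mu-\nabla a(\lambda_\alpha)^tL(Y)\}+o_P(n^{-1/2}),\\
\hat\sigma^2_\alpha-\sigma^2_\alpha&=P_n\{(Y-\mu)^2-\sigma_Y^2-\nabla b(\lambda_\alpha)^tL(Y)\}+o_P(n^{-1/2}).
\end{aligned}$$
The multivariate central limit theorem finishes both proofs. □

**Proof of Theorem 3.3.** Comparing the criterion at $\hat\lambda_\alpha$ and at $\lambda_0$, and using the triangle inequality, we get
$$\|T_{\hat\lambda_\alpha}-T_{\lambda_0}\|\le2\|\hat T-T_{\lambda_0}\|+\alpha^{1/2}|\lambda_0|\to_P0 .$$
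A continuous injection on a compact set has a continuous inverse, so $\hat\lambda_\alpha\to_P\lambda_0$. The rest follows from the continuity of $a$ and $b$ and the law of large numbers. □

## B Appendix B: Weights that do not satisfy (W0)

We now prove Lemma A.2 under (W). The new difficulty is that the denominator in (3.1) can be small. Let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable. We use two general inequalities.

- For centered i.i.d. variables and $p\ge2$, $\|n^{-1/2}\sum_{j\le n}X_j\|_p\le C_p\|X_1\|_p$ (the Marcinkiewicz–Zygmund inequality).
- If $N$ independent vectors in $\mathbb R^2$ have densities bounded by $M$, their sum has a density bounded by $eM/N$ (Bobkov and Chistyakov, 2014, Theorem 1).

Choose $t_0\in(0,1]$ with $|\psi|\ge1/2$ on $[-t_0,t_0]$. By (A.1), this interval is already dealt with. Below, $|t|\ge t_0$, integrals are over this range, $n$ is large, and the constants $C$ do not depend on $n$, $t$ or $x$.

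**Step 1: moments.** Put $d_n=|\hat\psi-\psi|$ and
$$\nu^2(t)=E|\xi(Y,t)|^2=\frac{\sigma_Y^2+|r(t)-\mu|^2}{|\psi(t)|^2}.$$
Since $\|Y-r(t)\|_p\le\|Y-\mu\|_p+|r(t)-\mu|$, the first inequality above gives, for each $p\ge 2$,
$$\|G_n(t)\|_p\le C\nu(t),\qquad\|d_n(t)\|_p\le Cn^{-1/2}. \tag{B.1}$$

The second moment matrix of $(\cos tY,\sin tY,Y\cos tY,Y\sin tY)$ is continuous in $t$, and is positive definite for $t\neq0$ because $Y$ has a density. By the Riemann–Lebesgue lemma it has a positive definite limit as $|t|\to\infty$. Its least eigenvalue is therefore bounded away from zero on $|t|\ge t_0$.

Now $\Re\xi(Y,t)$ is a linear combination of these four variables, with coefficient vector of squared length $(1+|r|^2)/|\psi|^2$. Hence
$$\nu^2(t)\le C\,E\{\Re\xi(Y,t)\}^2\le C\{1+\gamma(t,t)\}.$$
As $\nu\ge\sigma_Y/|\psi|\to\infty$, we have $\nu^2(t)\le C\gamma(t,t)$ outside a bounded set. Since $w$ is locally integrable, (4.1) and (W) imply, respectively,
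$$\int\nu^2w<\infty\qquad\text{and}\qquad\int\nu^2(t)|\psi(t)|(1+|t|)^\delta w(t)\,dt<\infty. \tag{B.2}$$

**Step 2: the denominator.** There are events $B_n$, not depending on $t$, such that $P(B_n)\to1$ and
$$P(B_n,\ |\hat\psi(t)|\le x)\le Cnx^2\qquad\text{for all }x>0. \tag{B.3}$$
To see this, choose $M$ so that $A=\{y:|y|\le M,\ f(y)\le M\}$ has probability $p_A>0$. Let $B_n$ be the event that at least $np_A/2$ observations fall in $A$, and condition on which observations do so. The observations remain independent.

For an observation in $A$, the angle $tY_j$ modulo $2\pi$ has a density bounded by $(M/p_A)(M/\pi+1/t_0)$. A sum of five independent uniform points on the unit circle has a bounded planar density, because its characteristic function $J_0(|u|)^5=O(|u|^{-5/2})$ is integrable, where $J_0$ is the Bessel function. By domination, a sum of five terms $e^{itY_j}$ with $Y_j\in A$ has a density bounded by $C$.

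On $B_n$ there are at least $\lfloor np_A/10\rfloor$ disjoint groups of five such terms. By the Bobkov–Chistyakov inequality their total has a density bounded by $C/n$, and adding the other, independent, terms preserves this bound. Integrating the conditional density of $n\hat\psi(t)$ over a disc of radius $nx$ proves (B.3).

Next, there are events $B_n'\subset B_n$ with $P(B_n')\to1$ on which
$$|\hat\psi(t)|\ge x_n(t):=n^{-3}(1+|t|)^{-2}\qquad\text{for all }|t|\ge t_0. \tag{B.4}$$
Indeed, we may restrict to the event $P_n|Y|\le n$, on which $\hat\psi$ has Lipschitz constant $n$. For an integer $k\ge1$, put $x=n^{-3}k^{-2}$. In $\{t:|t|\ge t_0,\ k\le1+|t|<k+1\}$ choose a grid of mesh $x/n$, with at most $Cn/x$ points. If (B.4) fails in this set, then $|\hat\psi|\le2x$ at a grid point. By (B.3), the probability that this happens on $B_n$ is at most $Cn^2x=C/(nk^2)$. Summing over $k$ proves the claim.

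**Step 3: linear functionals.** For $0<q<2$, (B.3) gives
$$E\{1_{B_n}|\hat\psi(t)|^{-q}\}\le\int_0^\infty qx^{-q-1}\min(1,Cnx^2)\,dx\le Cn^{q/2}.$$
Since $|R_n|=d_n|G_n|/|\hat\psi|$, Hölder's inequality and (B.1) yield
$$\|1_{B_n}R_n(t)\|_{3/2}\le\|1_{B_n}/\hat\psi(t)\|_{7/4}\,\|d_n(t)\|_{21}\,\|G_n(t)\|_{21}\le C\nu(t).$$
For fixed $t$ with $\psi(t)\ne0$ we have $R_n(t)\to_P0$. By uniform integrability, $E\{1_{B_n}|R_n(t)|\}\to0$, and this expectation is at most $C\nu(t)$. For $v\in\mathcal E$, the function $\nu|v|w$ is integrable by the first part of (B.2). Dominated convergence gives $\int|R_n||v|w\to_P0$. With (3.2), this proves the second assertion of Lemma A.2. Of condition (W), only (4.1) has been used so far.

**Step 4: convergence in norm.** Put $\theta=\min(\delta/4,1/24)$, and define $q>2$ by $2/q=1-\theta$. By (B.3) and (B.4),
$$E\{1_{B_n'}|\hat\psi(t)|^{-q}\}\le Cn\int_{x_n(t)}^\infty x^{1-q}\,dx\le Cn\,x_n(t)^{2-q}.$$
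Thus $\|1_{B_n'}/\hat\psi(t)\|_q\le Cn^{1/2}x_n(t)^{-\theta}$. From (3.1) and $|\psi|\le|\hat\psi|+d_n$,
$$|\hat r-r|^2\le n^{-1}|\psi|\,|G_n|^2\Big(\frac1{|\hat\psi|}+\frac{d_n}{|\hat\psi|^2}\Big).$$
Hölder's inequality, with $p=3/\theta$ in (B.1), now gives
$$\begin{aligned}
E\{1_{B_n'}|\hat r(t)-r(t)|^2\}&\le Cn^{-1/2}\,\nu^2(t)|\psi(t)|\,x_n(t)^{-2\theta}\\
&\le Cn^{-1/4}\,\nu^2(t)|\psi(t)|(1+|t|)^{\delta}.
\end{aligned}$$
By the second part of (B.2), $\int|\hat r-r|^2w\to_P0$. Finally, $\hat r(0)-r(0)=\overline Y-\mu\to_P0$, and $w$ is integrable because $\nu\ge\sigma_Y$. In view of (2.1), $\|\hat T-T_{\lambda_0}\|\to_P0$. □
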